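\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{exmp}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{On Determinism and Regularity in Optimal Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many dimension reduction methods minimize an energy which compares pairs of points before and after embedding. Murray and Pickarski relaxed this problem to probabilistic embeddings and proved that minimizers are nevertheless maps, for Euclidean data and for $C^2$ costs obeying convexity and sign conditions. We strengthen their theorem in three ways. 1) Determinism holds for data in any Polish space, with no differentiability or convexity, under a condition on the diagonal of the cost which is also necessary. This covers Kruskal's stress, Sammon's stress and the semi-relaxed Gromov--Wasserstein problems of finite order. 2) Optimal maps are regular. For Lipschitz costs, the data within distance $r$ of a jump of a given size has mass $O(r)$, whatever the data distribution. For smooth non-degenerate costs the mean oscillation at scale $r$ is $O(r)$, so optimal maps have bounded variation wherever the data has a density bounded below. For Kruskal's stress we obtain fractional Sobolev regularity with exponents independent of the data dimension. 3) An embedding whose energy is within $\e$ of the minimum is deterministic up to an error $O(\sqrt\e)$. The rates $r$ and $\sqrt\e$ are sharp.
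\end{abstract}

\section{Introduction}

Low-dimensional representations are among the most common tools for inspecting data. They are usually read on the understanding that similar inputs have been placed in similar positions. The algorithms which produce them seldom enforce this. Given a probability measure $\mu$ on a feature space $\X$, multidimensional scaling and its relatives minimize
\[
\J(T)=\iint c\big(x,x',T(x),T(x')\big)\,\mu(dx)\mu(dx')
\]
over all measurable maps $T$ from $\X$ to an embedding space $\Y$. The standard example is Kruskal's stress $c=(|x-x'|-|y-y'|)^2$ \cite{Kr}. The energy is not convex and contains no derivative of $T$, so nothing in it visibly prevents rapid oscillation.

Murray and Pickarski \cite{MP} therefore studied the relaxed problem
\begin{equation}\label{DR}
\min_{\pi\in\Pi(\mu)}\J(\pi),\qquad \J(\pi)=\iint c(x,x',y,y')\,\pi(dx\,dy)\pi(dx'dy'),
\end{equation}
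where the set $\Pi(\mu)$ of \emph{plans} consists of the probability measures on $\X\times\Y$ with first marginal $\mu$. Their main result \cite[Theorem 4.8]{MP} is that minimizers exist and are induced by measurable maps.\footnote{Statement numbers and the labels (A0)--(A5) refer to the arXiv version of \cite{MP}.} It concerns $\X=\R^d$, $\Y=\R^m$ and costs $\tilde c(x,x',t)$, where $t=|y-y'|^2$ or $t=\langle y,y'\rangle$. The cost is assumed to be strictly convex in $t$ (A0), coercive (A1), symmetric (A2), and uniquely minimized at $t=0$ when $x=x'$ (A3). It must also be $C^2$ with $|D^2c|\le C(1+c)$ (A4), and satisfy a negativity condition on $D^2_{yy'}c$ near $x=x'$ (A5).

Three questions remain. Kruskal's stress is not differentiable, so is the theorem true for it? A measurable map may scatter every neighborhood in $\X$, so how regular is an optimal one? Finally, computed embeddings are not exactly optimal and can look random \cite[Example 1.1]{MP}, so how much randomness can a nearly optimal embedding contain? Our contributions are as follows.

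\begin{enumerate}
\item (Theorem \ref{thm:maps}) For costs depending on the distance from $y$ to $y'$, we remove (A0), (A4) and (A5), retaining only continuity. We also allow singular weights, any Polish space $\X$, and non-Euclidean targets. The remaining condition (A3) is necessary. Proposition \ref{prop:IP} removes smoothness for inner product costs.

\item (Theorem \ref{thm:unique}) For $\mu$-almost every $x$, the point $T(x)$ is the \emph{only} best position for $x$ given the rest of the embedding. In particular, optimal maps are continuous $\mu$-almost everywhere.

\item (Theorems \ref{thm:jumps} \& \ref{thm:smooth}) Let a plan have energy within $\e$ of the minimum, and match its points in pairs $(x,y),(\bar x,\bar y)$ with $x$ and $\bar x$ at most $r$ apart. We prove local estimates of the form
\[
\mathbb P\big(|y-\bar y|\ge\delta\big)\le C_\delta(r+\sqrt\e),\qquad\qquad \mathbb E\,|y-\bar y|\le C(r+\sqrt\e).
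\]
The first holds for Lipschitz costs, and the second for smooth costs away from an explicit set of degenerate points. Neither requires any regularity of $\mu$. The case $r=\e=0$ is determinism. Both rates are sharp, and the degenerate points must be excluded (Examples \ref{ex:disk} \& \ref{ex:rough}).

\item (Theorem \ref{thm:kruskal}) For minimizers of Kruskal's stress we obtain $C_\delta=C\delta^{-1}$ when $m=1$ and $C_\delta=C\delta^{-m-1}$ in general.

\item (Theorem \ref{thm:main}) Where $\mu$ has a density bounded below in $\R^d$, the discontinuities of an optimal map have $\sigma$-finite $\mathcal H^{d-1}$ measure for Lipschitz costs. For smooth costs without degenerate points, the map has bounded variation.
\end{enumerate}

Section \ref{sec:existence} proves existence and determinism, and Section \ref{sec:marginal} treats the marginal problem. Section \ref{sec:regularity} contains the quantitative estimates and ends with the main theorem. Section \ref{sec:conclusion} lists what remains open.

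\subsection{Related Work}

The closest work is \cite{MP}, from which we take the relaxed problem and the marginal problem. We also take from it the observation that moving mass between two images of one point has negative second variation. There the observation is applied to continuous branches of marginal minimizers, and differentiability is used to construct the branches and to treat the points where they degenerate. Our proof of determinism applies it directly to the conditional measures. Discontinuities along hyperplanes are exhibited in \cite{MP} for the quartic cost, but no general regularity theorem for normed costs is given.

Clark, Needham and Weighill \cite[Theorem 2]{CNW} prove determinism for $c=|d_\X-d_\Y|^p$ when $\X$ is finite and $\Y$ is proper with a cocompact isometry group. They point out the difficulty of removing finiteness \cite[Remark 3]{CNW}. Theorems \ref{thm:exist} and \ref{thm:maps} remove it for all $p<\infty$. Trosset and Priebe \cite{TP} study the consistency of Kruskal's stress as a problem over maps, and impose Lipschitz constraints to obtain regular embeddings. Continuity of embeddings is also used as a practical diagnostic; see \cite{ZM}.

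When both marginals are fixed one obtains the Gromov--Wasserstein problem, whose Monge maps are studied in \cite{DLV}. For the quartic cost, Huang, Sun and Yang \cite{HSY} show that all optimal couplings are maps if $\mu$ has a density, $d>m$ and fourth moments are finite. Arguments based on global concavity of that energy are surveyed in \cite{V}. We use concavity only along localized perturbations.

Our methods also have precedents in the calculus of variations. Second variations with respect to a density are standard for interaction energies; see for example \cite[Lemma 5.5]{CN}. Monneau and Weiss \cite{MW} use a second variation to restrict the singularities of a free boundary. Cinti, Serra and Valdinoci \cite{CSV} derive $BV$ bounds for stable nonlocal minimal surfaces by comparing a set with two opposite deformations, and Lemma \ref{lem:exchange} is in the same spirit. Mean oscillation was used as a notion of variation by Keller \cite{Kel}.

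\section{Existence of Optimal Maps}\label{sec:existence}

Throughout, $(\X,d_\X)$ is a complete separable metric space and $(\Y,d_\Y)$ is \emph{proper}, meaning that closed balls are compact. We write $z=(x,y)$ and $c(z,z')=c(x,x',y,y')$, and we disintegrate plans as $\pi=\nu_x(dy)\mu(dx)$. We set
\[
Q(\alpha,\beta)=\iint c\,d\alpha\,d\beta,\qquad Q(\alpha)=Q(\alpha,\alpha).
\]
We always assume $\inf\J<\infty$.

\subsection*{Assumptions}

Except in Proposition \ref{prop:IP}, the cost is a \emph{normed cost}
\[
c(z,z')=w(x,x')\,h\big(x,x',d_\Y(y,y')\big).
\]
Here $h:\X\times\X\times[0,\infty)\to[0,\infty)$ is continuous, $w:\X\times\X\to(0,\infty]$ is lower semi-continuous, and both are symmetric in $x,x'$. With the convention $\infty\cdot0=0$, the cost is lower semi-continuous. Existence and determinism use two conditions.
\begin{itemize}
\item[(H1)] For each compact $K\subset\X$, the function $f_K(s)=\inf\{h(x,x',t):x,x'\in K,\ t\ge s\}$ tends to infinity with $s$.
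\item[(H2)] $h(x,x,s)>h(x,x,0)$ for all $s>0$. We will specify for which $x$ this is required.
\end{itemize}

The remaining conditions are used only for regularity, and for them we take $w\equiv1$. A \emph{window} is a set $W=K\times B$ with $K\subset\X$ compact and $B\subset\Y$ a closed ball. For a function $f$ on $\X\times\Y$, put
\[
\Box f(z,\bar z)=f(x,\bar y)+f(\bar x,y)-f(x,y)-f(\bar x,\bar y).
\]
Each condition asks that for every window there be a constant $C_W$ such that the following holds for all $z,\bar z\in W$ and $z'\in\X\times\Y$.
\begin{itemize}
\item[(H3)] $c(\bar z,z')\le C_W(1+c(z,z'))$.
\item[(H4)] $|\Box[c(\cdot,z')](z,\bar z)|\le C_W\,d_\X(x,\bar x)\,(1+c(z,z'))$.
\item[(H5)] $\Y=\R^m$, the derivatives of $c$ in $(y,y')$ up to order two exist and are jointly continuous, and
\[
|D^2_{yy}c(z,z')|\le C_W(1+c(z,z')),\qquad |\Box[c(\cdot,z')](z,\bar z)|\le C_W\,d_\X(x,\bar x)\,|y-\bar y|\,(1+c(z,z')).
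\]
\end{itemize}
Note that (H5) implies (H4). Table \ref{tab} gives examples.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Method & Cost & Conditions\\ \hline
Sammon, Kamada--Kawai & $(d_\X-d_\Y)^2/d_\X$,\quad $(d_\X-d_\Y)^2/d_\X^2$ & (H1), (H2)\\ \hline
Kruskal's stress & $(d_\X-d_\Y)^2$ & (H1)--(H4)\\ \hline
Gromov--Wasserstein, $p,q\ge1$ & $|d_\X^q-d_\Y^q|^p$ & (H1)--(H4)\\ \hline
Quartic cost, $\Y=\R^m$ & $(d_\X^2-d_\Y^2)^2$ & (H1)--(H5)\\ \hline
Elastic embedding, $\Y=\R^m$ & $d_\Y^2e^{-d_\X^2/2\sigma^2}+\beta d_\X^2e^{-d_\Y^2}$ & (H1)--(H5)\\ \hline
\end{tabular}
\caption{Conditions (H1) and (H2) hold on any $\X$. Conditions (H3)--(H5) are asserted for compact $\X$.}\label{tab}
\end{table}

\begin{remark}\label{rem:compare}
The normed costs of \cite{MP} satisfy all five conditions on $\X=\R^d$, after a symmetrization which does not change $\J$. Indeed, (A1) gives (H1), and (A3) is (H2) for $\mu$-a.e.\ $x$. Under (A4), the derivative $g$ of $\log(1+c)$ along any unit speed line satisfies $g'\le C-g^2$. Hence $|g|\le\sqrt C$, since otherwise $g$ would blow up in finite forward or backward time. This gives (H3). Integrating the bound on $D^2_{xy}c$ over $[x,\bar x]\times[y,\bar y]$ then gives (H5).
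\end{remark}

\subsection{Existence of relaxed solutions}

We call $\Y$ \emph{cocompact} if every point can be moved into one fixed ball by an isometry. Euclidean spaces, hyperbolic spaces and compact spaces are examples. The following is a routine extension of \cite[Theorem 2.9]{MP}.

\begin{theorem}[Existence]\label{thm:exist}
If $\Y$ is cocompact and (H1) holds, then \eqref{DR} has a minimizer.
\end{theorem}

\begin{proof}
Let $\pi_n$ be a minimizing sequence with $\J(\pi_n)\le E$. For compact $K$ we have $w\ge w_K>0$ on $K\times K$, so for large $s$
\begin{equation}\label{markov}
\pi_n\otimes\pi_n\big(x,x'\in K,\ d_\Y(y,y')>s\big)\le \frac{E}{w_Kf_K(s)}.
\end{equation}
Fix a compact $K_1$ with $\mu(K_1)\ge1/2$, and $s_1$ for which the corresponding bound is at most $1/8$. By Fubini's theorem there are closed balls $B_n$ of radius $s_1$ with $\pi_n(K_1\times B_n)\ge1/8$. Isometries of $\Y$ preserve $\J$, so we may assume that all $B_n$ lie in one ball $B$. For compact $K\supset K_1$, \eqref{markov} now gives
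\[
\pi_n\big(x\in K,\ \mathrm{dist}(y,B)>s\big)\le \frac{8E}{w_Kf_K(s)}.
\]
Since $\mu$ is tight and $\Y$ is proper, the sequence is tight. Any weak limit point lies in $\Pi(\mu)$, and it is a minimizer because $c$ is nonnegative and lower semi-continuous.
\end{proof}

\subsection{Maps via local concavity}

Suppose that a single point $x$ is split between $y_0$ and $y_1$. The energy is a quadratic function of the mass transferred from one to the other, and by (H2) it is strictly concave. Mass can be transferred in either direction, so the split is not optimal. The next proof does the same for a small set of points at once.

\begin{theorem}[Determinism]\label{thm:maps}
Assume (H2) for $\mu$-a.e.\ $x$. If a plan of finite energy is not induced by a map, then it is the midpoint of a segment in $\Pi(\mu)$ on which $\J$ is strictly concave. Hence every minimizer of \eqref{DR} is induced by a map, as is every finite energy local minimizer in the total variation norm.

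Conversely, let $\Y=\R^m$ and $w\equiv1$, and assume (H1). If (H2) fails at some point, then for some $\mu$ there is a minimizer which is not induced by a map.
\end{theorem}

\begin{proof}
Fix countable bases of open balls for $\X$ and $\Y$. Call a product $U\times V_0\times V_1\subset\X\times\Y\times\Y$ of such balls \emph{separating} if there is $\kappa>0$ such that
\begin{equation}\label{sep}
h(x,x',d_\Y(y_0,y_1'))+h(x,x',d_\Y(y_1,y_0'))\ge h(x,x',d_\Y(y_0,y_0'))+h(x,x',d_\Y(y_1,y_1'))+\kappa
\end{equation}
for all $x,x'\in U$ and $y_i,y_i'\in V_i$. If (H2) holds at $x$ and $y_0\ne y_1$, then by continuity $(x,y_0,y_1)$ lies in a separating product.

If $\pi$ is not induced by a map, then $\spt\nu_x$ contains two points for a set of $x$ of positive measure. There are only countably many separating products. For one of them, therefore, the measure
\[
\Xi=\mathbf 1_{U\times V_0\times V_1}\,\nu_x(dy_0)\nu_x(dy_1)\mu(dx)
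\]
is nonzero. Let $\alpha_i$ be its $(x,y_i)$-marginal and $\theta$ its $x$-marginal. Then $\alpha_i\le\pi$, so each $Q(\alpha_i,\alpha_j)$ is finite. Multiplying \eqref{sep} by $w$ and integrating against $\Xi\otimes\Xi$ gives
\[
2Q(\alpha_0,\alpha_1)\ge Q(\alpha_0)+Q(\alpha_1)+\kappa\iint w\,d\theta\,d\theta.
\]
Thus $\gamma=\alpha_1-\alpha_0$ has $Q(\gamma)<0$. For $|t|\le1$ we have $\pi+t\gamma\in\Pi(\mu)$, and $\J(\pi+t\gamma)=\J(\pi)+2tQ(\pi,\gamma)+t^2Q(\gamma)$ is strictly concave in $t$.

For the converse, suppose that $h(x_0,x_0,s)\le h(x_0,x_0,0)$ for some $s>0$, and take $\mu=\delta_{x_0}$. Every map has energy $h(x_0,x_0,0)$, and an even split between two points at distance $s$ does at least as well. So either this split is optimal or no map is. A minimizer exists by Theorem \ref{thm:exist}, and the claim follows.
\end{proof}

For inner product costs, existence is \cite[Theorem 2.8]{MP}. Here too determinism needs no smoothness.

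\begin{prop}[Inner Product Costs]\label{prop:IP}
Let $\Y=\R^m$ and $c=\tilde c(x,x',\langle y,y'\rangle)$, where $\tilde c\ge0$ is Borel and is strictly convex in its last variable for $\mu\otimes\mu$-a.e.\ $(x,x')$. Then every minimizer of \eqref{DR} is induced by a map.
\end{prop}

\begin{proof}
Fix a ball $B$. Let $a_x$ and $\Sigma_x$ be the mean and covariance of $\nu_x$ conditioned on $B$, both taken to be zero if $\nu_x(B)=0$. Form a competitor by collapsing $\nu_x|_B$ to the point $a_x$. By Jensen's inequality, the integral of $c$ against $\nu_x\otimes\nu_{x'}$ does not increase on any of the four products of $B$ and $B^c$. On $B\times B$ it decreases strictly if $\langle y,y'\rangle$ has positive conditional variance. That variance is
\[
\tr(\Sigma_x\Sigma_{x'})+a_x^T\Sigma_{x'}a_x+a_{x'}^T\Sigma_xa_{x'},
\]
a sum of nonnegative terms. Optimality thus forces $\tr(\Sigma_x\Sigma_{x'})=0$ almost everywhere. Integrating gives $\tr[(\int\Sigma_x\,d\mu)^2]=0$, so $\Sigma_x=0$ for $\mu$-a.e.\ $x$. Letting $B$ increase to $\R^m$ shows that almost every $\nu_x$ is a Dirac mass.
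\end{proof}

\section{The Marginal Problem}\label{sec:marginal}

From now on $w\equiv1$, and (H1) and (H3) are in force. For a plan $\pi$ of finite energy we define, following \cite{MP},
\[
J_\pi(x,y)=\int c(z,z')\,\pi(dz'),\qquad \lambda(x)=\arg\min J_\pi(x,\cdot),\qquad \Lambda_\pi=\{(x,y):y\in\lambda(x)\}.
\]
Thus $\lambda(x)$ is the set of best positions for a point $x$, which need not belong to $\spt\mu$. The last assertion of the next lemma is the marginal minimization theorem \cite[Theorem 3.2]{MP} in our setting.

\begin{lemma}\label{lem:marginal}
The function $J_\pi$ is finite and continuous, each $\lambda(x)$ is nonempty, and $\Lambda_\pi\cap(K\times\Y)$ is compact for compact $K$. If $\pi$ is optimal, then $\spt\pi\subset\Lambda_\pi$.
\end{lemma}

\begin{proof}
Since $\int J_\pi\,d\pi<\infty$, there is $z_0$ with $J_\pi(z_0)<\infty$. A convergent sequence, its limit and $z_0$ lie in a common window. So (H3) and dominated convergence give finiteness and continuity. In particular, for any finite, compactly supported signed measure $\xi$,
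\begin{equation}\label{expand}
\J(\pi+\xi)-\J(\pi)=2\int J_\pi\,d\xi+Q(\xi).
\end{equation}

Given $K$, choose a window $K'\times B$ of positive $\pi$-measure with $K'\supset K$. For $x\in K$ we have $J_\pi(x,y)\ge\pi(K'\times B)f_{K'}(\mathrm{dist}(y,B))$, while $J_\pi(\cdot,y_0)$ is bounded on $K$. Hence the sets $\lambda(x)$, $x\in K$, are nonempty and lie in one ball. Compactness follows because $\Lambda_\pi$ is closed.

Suppose that some point of $\spt\pi$ lies outside $\Lambda_\pi$. By continuity there are $y_1\in\Y$ and a compact set $E$ with $\pi(E)>0$ on which $J_\pi(x,y_1)<J_\pi(x,y)$. For $\xi=t\int_E(\delta_{(x,y_1)}-\delta_{(x,y)})\,d\pi$ and small $t>0$, the right side of \eqref{expand} is negative. So $\pi$ is not optimal.
\end{proof}

The set $\lambda(x)$ can be a whole sphere. The discussion after \cite[Example 3.7]{MP} raises the problem of showing that multiple minimizers occur only on a thin set. Determinism does not itself say this, because an optimal plan might leave some minimizers unused.

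\begin{theorem}[Marginal Uniqueness]\label{thm:unique}
Assume (H2) for $\mu$-a.e.\ $x$, and let $\pi=(\mathrm{id},T)_\sharp\mu$ be optimal. Then $\lambda(x)=\{T(x)\}$ for $\mu$-a.e.\ $x$. Any selection of $\lambda$ is continuous at every point where $\lambda$ is single-valued.
\end{theorem}

\begin{proof}
Take $T$ to be Borel. By Lemma \ref{lem:marginal}, $T(x)\in\lambda(x)$ almost everywhere. The Jankov--von Neumann theorem \cite[Theorems 18.1 and 21.10]{Kec} states that a Borel subset of a product of Polish spaces has a universally measurable projection, on which it admits a universally measurable selection. Let $S$ be such a selection for $\{(x,y)\in\Lambda_\pi:y\ne T(x)\}$.

Suppose that the domain of $S$ has positive measure. By countability and inner regularity, there is a compact set $F$ of positive measure such that the points $(x,T(x),S(x))$, $x\in F$, lie in one separating product. Put $\xi=\int_F(\delta_{(x,S(x))}-\delta_{(x,T(x))})\,d\mu$. Then $\pi+\xi\in\Pi(\mu)$ and $\int J_\pi\,d\xi=0$, while \eqref{sep} gives $Q(\xi)\le-\kappa\mu(F)^2$. By \eqref{expand} this contradicts optimality.

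Finally, let $x_n\to x$ and $y_n\in\lambda(x_n)$. By Lemma \ref{lem:marginal}, the sequence $y_n$ is precompact and its limit points lie in $\lambda(x)$. This proves the last statement.
\end{proof}

\section{Normed costs: regularity via second-order conditions}\label{sec:regularity}

In this section (H2) is assumed at every point. We first describe the mechanism informally. Suppose that a mass $a$ of points from a small region of $\X$ is embedded near $y_0$, and that each of these points has a neighbor within distance $r$ which is embedded near $y_1$. The neighbor's position is optimal for the neighbor, so moving all the points to their neighbors' positions costs only $O(ra)$ to first order. By (H2), the second-order term gains a multiple of $a^2$. Optimality then forces $a=O(r)$.

\subsection{Exchanges and jumps}

Fix a plan $\pi$ of finite energy, and write $\e=\J(\pi)-\inf\J$.

\begin{defn}[Pairings]\label{def:pair}
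Let $r\ge0$. An $r$-pairing for $\pi$ in a window $W$ is a nonnegative measure $\Theta$ on $\{(z,\bar z)\in W\times W:d_\X(x,\bar x)\le r\}$ whose first marginal is at most $\pi$, and for which either
\begin{itemize}
\item[(a)] the second marginal is at most $\pi$, or
\item[(b)] $\pi$ is optimal and the second marginal is concentrated on $\Lambda_\pi$.
\end{itemize}
\end{defn}

A pairing has mass at most one, and any smaller nonnegative measure is again a pairing. For a triple $p=(x,y,\bar y)$, let $\Delta_p=\delta_{(x,\bar y)}-\delta_{(x,y)}$. A pairing defines two perturbations,
\[
\gamma_+=\int\Delta_{(x,y,\bar y)}\,d\Theta,\qquad \gamma_-=-\int\Delta_{(\bar x,y,\bar y)}\,d\Theta.
\]
The first moves $x$ to the position of $\bar x$, and the second moves $\bar x$ to the position of $x$. They satisfy
\begin{equation}\label{box}
\int J_\pi\,d(\gamma_++\gamma_-)=\int\Box J_\pi\,d\Theta.
\end{equation}

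\begin{lemma}\label{lem:exchange}
Let $\sigma_\pm$ be compactly supported signed measures with $\pi+\sigma_\pm\in\Pi(\mu)$, and put $\xi_\pm=\gamma_\pm+\sigma_\pm$. If $\int J_\pi\,d(\xi_++\xi_-)\le\ell$ with $\ell\ge0$, then $-Q(\xi_\pm)\le4(\e+\ell)$ for at least one choice of sign.
\end{lemma}

\begin{proof}
We claim that some $\xi\in\{\xi_+,\xi_-\}$ satisfies $\pi+\xi/2\in\Pi(\mu)$ and $\int J_\pi\,d\xi\le\ell$. In case (a), both measures $\pi+\gamma_\pm$ are plans. By convexity so are $\pi+\xi_\pm/2$, and we take the sign with the smaller integral. In case (b), $\pi+\xi_+/2$ is a plan. Both $\pi$ and the second marginal of $\Theta$ are concentrated on $\Lambda_\pi$, so $\int J_\pi\,d\sigma_-\ge0$ and $\int J_\pi\,d\gamma_-\ge0$. Hence $\xi_+$ will do. Now \eqref{expand} gives $-\e\le\ell+Q(\xi)/4$.
\end{proof}

\begin{theorem}[Lipschitz Costs]\label{thm:jumps}
Assume (H1)--(H4). Let $W$ be a window on which $J_\pi\le M$, and let $\delta>0$. Every $r$-pairing for $\pi$ in $W$ satisfies
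\[
\Theta\big(d_\Y(y,\bar y)\ge\delta\big)\le C(r+\sqrt\e),
\]
where $C$ depends only on $c$, $W$, $M$ and $\delta$.
\end{theorem}

\begin{proof}
Write $W=K\times B$. By (H4), $\Box J_\pi\le Lr$ holds $\Theta$-a.e., with $L=C_W(1+M)$. Give the compact set $P=\{(x,y,\bar y)\in K\times B\times B:d_\Y(y,\bar y)\ge\delta\}$ the maximum metric. The function $Q(\Delta_p,\Delta_{p'})$ is continuous on $P\times P$, and
\[
Q(\Delta_p,\Delta_p)=2\big[h(x,x,0)-h(x,x,d_\Y(y,\bar y))\big]<0.
\]
So there are $\kappa,\eta>0$ such that $Q(\Delta_p,\Delta_{p'})\le-\kappa$ whenever $p,p'\in P$ are within distance $3\eta$. We may assume $r\le\eta$, since $\Theta$ has mass at most one.

Partition $P$ into finitely many Borel sets of diameter at most $\eta$. Restrict $\Theta$ to the pairs for which $(x,y,\bar y)$ lies in one of these sets, and let $a$ be the mass of the restriction. Both of its perturbations satisfy $Q(\gamma_\pm)\le-\kappa a^2$. By \eqref{box} and Lemma \ref{lem:exchange} with $\sigma_\pm=0$, we have $\kappa a^2\le4(\e+Lra)$. Thus $a\le4Lr/\kappa+2\sqrt{\e/\kappa}$. Summing over the partition finishes the proof.
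\end{proof}

\subsection{Smooth costs}

The constant in Theorem \ref{thm:jumps} deteriorates as $\delta\to0$. To control small displacements we treat all of their lengths at once, and group them by direction. Assume (H5), and let $A(z,z')$ be the matrix with entries $A_{ij}=\partial_{y_i'}\partial_{y_j}c(z,z')$. The function $v\mapsto h(x,x,|v|)$ is radial, $C^2$ and minimal at zero. Hence
\[
A(z,z)=-b(x)I\qquad\text{with } b(x)\ge0.
\]
When $b>0$, the points being moved gain energy from their interaction with each other. When $b=0$, as for the quartic cost, we obtain the gain by letting the rest of the embedding respond to the move.

\begin{defn}[Degenerate Points]
A point $z=(x,y)$ is degenerate for $\pi$ if $b(x)=0$ and there is a unit vector $e$ with $A(z,z')e=0$ for $\pi$-a.e.\ $z'$. For a window $W$ we set
\[
\kappa_{\pi,W}(z)=b(x)+\min_{|e|=1}\int_W|A(z,z')e|^2\,\pi(dz').
\]
\end{defn}

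Degeneracy requires one vector to be annihilated by all of the matrices $A(z,z')$, and not merely by their average. For elastic embeddings $b\equiv2$, so no point is degenerate. For the quartic cost, with $v=y-y'$,
\begin{equation}\label{Aquartic}
A(z,z')=4\big(d_\X(x,x')^2-|v|^2\big)I-8vv^T.
\end{equation}
Here $Ae=0$ forces $v$ to be parallel or orthogonal to $e$. So when $m\ge2$ there are no degenerate points, unless the whole embedded distribution lies in the union of a line and a hyperplane.

\begin{theorem}[Smooth Costs]\label{thm:smooth}
Assume (H1)--(H5). Let $W$ be a window on which $J_\pi\le M$, and let $\kappa>0$. Every $r$-pairing for $\pi$ in $W$ satisfies
\[
\int_{\{\kappa_{\pi,W}(z)\ge\kappa\}}|y-\bar y|\,d\Theta\le C(r+\sqrt\e),
\]
where $C$ depends only on $c$, $W$, $M$ and $\kappa$.
\end{theorem}

\begin{proof}
Write $u=\bar y-y$, and let $W^+$ be $W$ with the radius of its ball increased by one. By (H3) and (H5) there is $L\ge1$, depending only on $c,W,M$, such that $|A|\le L$ on $W^+\times W^+$ and
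\begin{equation}\label{Lbounds}
\Box J_\pi(z,\bar z)\le L\,d_\X(x,\bar x)|u|,\qquad J_\pi(x,y+v)+J_\pi(x,y-v)-2J_\pi(x,y)\le L|v|^2
\end{equation}
for $z,\bar z\in W$ and $|v|\le1$. Put $\tau=1/(5L)$ and $\beta=\tau\kappa/8$. Choose $0<\eta\le\min(1,\beta/L)$ so that on $W^+\times W^+$ the matrix $A$ changes by at most $\beta$ in operator norm when each of $x,y,x',y'$ moves by at most $2\eta$.

The estimate is trivial if $r>\eta$, and the pairs with $|u|\ge\eta$ are controlled by Theorem \ref{thm:jumps}. Partition $W\times\mathbb S^{m-1}$ into finitely many Borel sets of diameter at most $\eta$ in the maximum metric. It suffices to treat $r\le\eta$ and a nonzero pairing concentrated on pairs for which $0<|u|<\eta$, $\kappa_{\pi,W}(z)\ge\kappa$, and $(z,u/|u|)$ lies in one set of the partition. Let $(z_0,e)$ be the value of $(z,u/|u|)$ at one such pair. Define
\[
a=\int|u|\,d\Theta\le\eta,\qquad v(z')=-A(z_0,z')e,\qquad S=\int_W|v|^2\,d\pi,\qquad b_0=b(x_0).
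\]
Then $b_0+S\ge\kappa$, and $|v|\le L$ on $W$. The response of the embedding is given by
\[
\sigma_\pm=\int_W\big(\delta_{(x',\,y'\pm\tau av(z'))}-\delta_{(x',y')}\big)\,\pi(dz').
\]
These perturbations move points by at most $\eta$. By \eqref{box} and \eqref{Lbounds}, Lemma \ref{lem:exchange} applies with
\[
\ell=Lra+L\tau^2a^2S.
\]

We estimate the quadratic terms using the identity
\[
Q\big(\Delta_{(x,y,y+u)},\Delta_{(x',y',y'+u')}\big)=\int_0^1\!\!\int_0^1\big\langle A\big((x,y+tu),(x',y'+t'u')\big)u,\,u'\big\rangle\,dt\,dt'.
\]
For the pairs under consideration, both $(x,y+tu)$ and $(\bar x,y+tu)$ are within $2\eta$ of $z_0$, and $u/|u|$ is within $\eta$ of $e$. Since $L\eta\le\beta$, for either sign we obtain
\[
Q(\gamma_\pm)\le(-b_0+3\beta)a^2,\qquad Q(\gamma_\pm,\sigma_\pm)\le\tau a^2(-S+2\beta L),\qquad Q(\sigma_\pm)\le L\tau^2a^2S.
\]
In the middle term the signs in $\gamma_-$ and $\sigma_-$ cancel. The last bound uses the Cauchy--Schwarz inequality. Lemma \ref{lem:exchange} now gives
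\[
a^2\big(b_0+2\tau S-5L\tau^2S-3\beta-4\tau L\beta\big)\le4\e+4Lra.
\]
The bracket is at least $b_0+\tau S-4\beta\ge\tau\kappa/2$. Hence $a\le C(r+\sqrt\e)$, and we sum over the partition.
\end{proof}

\begin{remark}
Let $\X$ be compact and let $\pi$ be concentrated on $W=\X\times B$. Then we can take $M=\max_{W\times W}c$. If $b>0$ on $\X$ we can also take $\kappa=\min b$, and $C$ is then independent of $\mu$ and $\pi$. Pairing two independent images of the same point gives
\[
\iiint|y-\bar y|\,\nu_x(dy)\nu_x(d\bar y)\mu(dx)\le C\sqrt\e.
\]
Likewise, consider a sample $x_1,\dots,x_n$ embedded at $y_1,\dots,y_n\in B$ with energy within $\e$ of its minimum. For any permutation $s$ with $d_\X(x_i,x_{s(i)})\le r$ for all $i$, we get $\frac1n\sum_i|y_i-y_{s(i)}|\le C(r+\sqrt\e)$, with $C$ independent of $n$.
\end{remark}

\subsection{Kruskal's stress}

Kruskal's stress has a kink at $y=y'$. When two distant inputs with nearby images move together, the kink contributes a positive second-order term, so the preceding proof fails. The same term becomes negative if the two inputs move in opposite directions. We use this to show first that the relevant inputs are concentrated in $\X$.

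Recall that $\X$ is \emph{doubling} with constant $D$ if every closed ball is covered by $D$ closed balls of half the radius. Subsets of $\R^d$ are doubling.

\begin{theorem}[Kruskal's Stress]\label{thm:kruskal}
Let $\X$ be doubling with constant $D$, let $\Y=\R^m$, and let $c=(d_\X(x,x')-|y-y'|)^2$. Let $\pi$ be optimal, and let $\Theta$ be an $r$-pairing of type (a) in a window whose ball has radius $R$. Then for all $\delta>0$,
\[
\Theta\big(|y-\bar y|\ge\delta\big)\le
\begin{cases}C\,r/\delta,& m=1,\\ C\,rR^m/\delta^{m+1},& m\ge2,\end{cases}
\]
where $C$ depends only on $D$ and $m$.
\end{theorem}

\begin{proof}
Condition (H3) holds on any $\X$ by the triangle inequality, so Lemma \ref{lem:marginal} applies. We may assume $r>0$ and $\delta\le2R$. After a dyadic summation, it suffices to treat pairings on which $u=\bar y-y$ satisfies $\delta\le|u|<2\delta$. We have
\[
\Box[c(\cdot,z')](z,\bar z)=-2\big(d_\X(x,x')-d_\X(\bar x,x')\big)\big(|\bar y-y'|-|y-y'|\big),
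\]
so $\Box J_\pi\le4r\delta$. Since $z,\bar z\in\Lambda_\pi$ for $\Theta$-a.e.\ pair, it follows that
\begin{equation}\label{linK}
J_\pi(x,\bar y)-J_\pi(x,y)\le4r\delta,\qquad J_\pi(\bar x,y)-J_\pi(\bar x,\bar y)\le4r\delta.
\end{equation}
Expanding the square in $c$ gives
\begin{equation}\label{quadK}
\begin{gathered}
Q\big(\Delta_{(x,y,\bar y)},\Delta_{(x',y',\bar y')}\big)=2d_\X(x,x')\,G-2\langle u,u'\rangle,\\
G=|\bar y-y'|+|y-\bar y'|-|y-y'|-|\bar y-\bar y'|.
\end{gathered}
\end{equation}
Tile $\R^m$ by half-open cubes of diameter $\delta/4$. A \emph{cell} is the set of pairs for which $y$ and $\bar y$ lie in two prescribed cubes. For two pairs in the same cell, the triangle inequality gives
\begin{equation}\label{cell}
\delta\le G\le4\delta,\qquad\langle u,u'\rangle\ge\delta^2/2.
\end{equation}
Put $N=D^7$, so that a ball of radius $128t$ is covered by $N$ balls of radius $t$. Put $\alpha=1/(2N)$.

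\emph{Step 1: concentration in each cell.} Restrict $\Theta$ to a cell of mass $a>0$, and let $\theta$ be the $x$-marginal of the restriction. Let $\rho$ be the least of the numbers $r,2r,4r,\dots$ for which some ball $E_1=\bar B(x_0,\rho)$ has $\theta(E_1)\ge\alpha a$. We claim that
\begin{equation}\label{conc}
\rho a\le4Nr.
\end{equation}
This is clear if $\rho=r$. Otherwise every ball of radius $\rho/2$ has mass less than $\alpha a$, so $\theta(\bar B(x_0,64\rho))<a/2$. Hence for some $j\ge0$ and $t=2^j\rho$, the annulus $\{64t<d_\X(\cdot,x_0)\le128t\}$ has mass at least $2^{-j}a/4$. It therefore contains a set $E_2$ of diameter at most $2t$ and mass at least $q=2^{-j}a/(4N)$. Note that $\theta(E_1)\ge q$ as well.

For $i=1,2$, let $\Theta_i$ be the restriction to the pairs of the cell with $x\in E_i$, scaled down to mass $q$. Let $\xi$ be the sum of the perturbation $\gamma_+$ of $\Theta_1$ and the perturbation $\gamma_-$ of $\Theta_2$. Then $\pi+\xi/2$ is a plan, and $\int J_\pi\,d\xi\le8qr\delta$ by \eqref{linK}.

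Since $r\le\rho\le t$, the two sets of inputs being moved have diameters at most $2t$ and $4t$, and they are at least $62t$ apart. The inner product terms in \eqref{quadK} contribute $-2|\int y\,d\xi|^2\le0$ to $Q(\xi)$. The two sets move in opposite directions, so \eqref{cell} gives
\[
Q(\xi)\le2q^2\big(2t\cdot4\delta+4t\cdot4\delta-2\cdot62t\cdot\delta\big)=-200\,q^2t\delta.
\]
By optimality and \eqref{expand}, $0\le8qr\delta-50q^2t\delta$. Thus $qt\le r$, which is \eqref{conc}.

\emph{Step 2: the mass of a family of cells.} Call a family of cells \emph{compatible} if $G=0$ and $\langle u,u'\rangle\ge\delta^2/2$ for any two pairs from different cells of the family. A single cell is a compatible family. Consider such a family, with masses $a_i>0$, radii $\rho_i$ from Step 1, and total mass $\bar a$.

In cell $i$, restrict $\Theta$ to the pairs with $x$ in the ball found in Step 1, and scale down to mass $\alpha a_i$. Let $\gamma$ be the sum of the corresponding perturbations $\gamma_+$. Then $\pi+\gamma$ is a plan, and \eqref{linK}--\eqref{conc} give
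\[
0\le2\int J_\pi\,d\gamma+Q(\gamma)\le8r\delta\alpha\bar a+16\delta\alpha^2\sum_i\rho_ia_i^2-\delta^2\alpha^2\bar a^2\le40r\delta\alpha\bar a-\delta^2\alpha^2\bar a^2.
\]
Hence $\bar a\le80Nr/\delta$.

\emph{Step 3: counting.} At most $C_m(R/\delta)^m$ cells have positive mass, which settles the case $m\ge2$. When $m=1$, number the intervals of the tiling consecutively. A cell then has indices $(k,k+l)$ with $0<|l|\le8$. Group the cells by $l$ and by $k$ modulo $9$. For pairs in different cells of one group, the segments from $y$ to $\bar y$ and from $y'$ to $\bar y'$ are disjoint and equally oriented. Thus $G=0$ and $uu'\ge\delta^2$. So the cells form at most $144$ compatible families.
\end{proof}

\subsection{Sharpness}

The first example uses the form of the quartic marginal problem and the jump mechanism found in \cite[Examples 3.7 and 3.8]{MP}. We verify that a jump does occur inside the support of the data.

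\begin{exmp}[The rates are attained]\label{ex:disk}
Let $\mu$ be uniform on the closed unit disk $\X\subset\R^2$, let $\Y=\R$, and take the quartic cost. Let $T$ be optimal. It is bounded by Lemma \ref{lem:marginal}, and we translate it to have mean zero. With $m_k=\int T^kd\mu$, expansion gives
\[
J_\pi(x,y)=y^4-2\psi(x)y^2-4\varphi(x)y+J_\pi(x,0),\qquad\psi(x)=|x|^2+\tfrac12-3m_2,
\]
where $\varphi$ is affine. Stationarity of $\J(sT)$ at $s=1$ gives
\[
2m_4+6m_2^2=2\int|x|^2T^2d\mu+m_2+4\Big|\int xT\,d\mu\Big|^2\le2m_4+\tfrac16+2m_2,
\]
where we used $\int|x|^4d\mu=1/3$ and $\int xx^Td\mu=I/4$. Hence $m_2<1/2$, and $\psi>0$ near the unit circle.

By Theorem \ref{thm:unique}, $\varphi$ cannot vanish identically. Where $\varphi\ne0$, the minimizer $T(x)$ has the sign of $\varphi$, and the equation $T^3-\psi T=\varphi$ gives $T^2>\psi$. Since $T$ has mean zero, $\{\varphi=0\}$ is a line meeting the open disk. There are therefore $\delta>0$ and a small square in the disk, symmetric about this line and with two sides parallel to it, such that $T\ge\delta$ on one half and $T\le-\delta$ on the other.

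Let $E_r$ be the part of the square within $r/2$ of the line, and let $\bar x$ be the mirror image of $x$. The image of $\mu|_{E_r}$ under $x\mapsto((x,T(x)),(\bar x,T(\bar x)))$ is an $r$-pairing. Its mass is comparable to $r$ for small $r$, and $|y-\bar y|\ge2\delta$ on it. So the rate $r$ in Theorem \ref{thm:jumps} is attained.

Next let $\pi_r=\pi+\gamma_+/2$, with $\gamma_+$ built from this pairing. By \eqref{expand}, \eqref{box} and (H4), its excess energy is $\e=O(r^2)$. The image of $\frac12\mu|_{E_r}$ under $x\mapsto((x,T(x)),(x,T(\bar x)))$ is a $0$-pairing for $\pi_r$ with mass comparable to $r$. So the rate $\sqrt\e$ is attained.

The same pairings show that Theorem \ref{thm:smooth} is sharp, because $\pi_r\ge\pi/2$ and $\pi$ has no degenerate points. Indeed, if $(x_0,y_0)$ were degenerate, then \eqref{Aquartic} would give $3(y-y_0)^2=|x-x_0|^2$ on $\spt\pi$. The support contains both points $(x,\pm\sqrt{\psi(x)})$ for all $x$ in a segment. This forces $y_0=0$ and $3\psi(x)=|x-x_0|^2$ along the segment, which is impossible because the leading coefficients differ.
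\end{exmp}

\begin{exmp}[Degenerate points must be excluded]\label{ex:rough}
Let $\mu$ be uniform on $\X=[0,1]$, let $\Y=\R$, and let $T_0:\X\to[0,1]$ be continuous and nowhere differentiable. Every closed subset of $\R^3$ is the zero set of a nonnegative smooth function. Choose such a function $\tilde c$ for the set
\[
\big\{(x,x',t):x,x'\in\X,\ t=(T_0(x)-T_0(x'))^2\big\}.
\]
By symmetrizing and using a cutoff in $t$, we can make $\tilde c$ symmetric in $x,x'$ and equal to $t$ for $t\ge3$, without changing its zeros. The smooth cost $\tilde c(x,x',|y-y'|^2)$ satisfies (H1)--(H5). The map $T_0$ has zero energy, so it is optimal. It has unbounded variation on every interval.
\end{exmp}

\subsection{The structure of optimal maps}

We can now assemble the main theorem. When (H3) holds, we modify an optimal map on a null set so that $T(x)\in\lambda(x)$ for every $x$. For compact $K\subset\X$ and $x\in K$, define
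\[
\omega_r(x)=\sup\big\{d_\Y(T(x),\bar y):\ \bar x\in K,\ d_\X(x,\bar x)<r,\ \bar y\in\lambda(\bar x)\big\}.
\]
This bounds the change in $T(x)$ under every perturbation of $x$ within $K$ of size less than $r$.

\begin{theorem}[Determinism and Regularity]\label{thm:main}
Let $\X$ be a complete separable metric space, let $\Y$ be proper and cocompact, and let $\mu$ be any probability measure on $\X$. Let $c$ be a normed cost with $\inf\J<\infty$ which satisfies (H1), and (H2) for $\mu$-a.e.\ $x$. Then \eqref{DR} has a minimizer, and every minimizer $\pi$ is induced by a map $T$.

Suppose further that $w\equiv1$, that (H2) holds everywhere and that (H3) holds. Then $T$ is continuous at $\mu$-a.e.\ point. For every compact $K\subset\X$ the following hold, with constants independent of $r>0$.
\begin{enumerate}
\item[(i)] Under (H4), $\mu(\{x\in K:\omega_r(x)>\delta\})\le C_\delta\,r$ for each $\delta>0$.
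\item[(ii)] Under (H5), if $\spt\pi\cap(K\times\Y)$ contains no degenerate point, then $\int_K\omega_r\,d\mu\le Cr$. This applies in particular if $b>0$ on $K$.
\end{enumerate}
If moreover $\X\subset\R^d$, and $K$ is a closed Euclidean ball on which $\mu\ge\rho_0\,dx$ for some $\rho_0>0$, then:
\begin{enumerate}
\item[(iii)] In case (i), the set of points of $K$ at which $T$ is discontinuous has $\sigma$-finite $\mathcal H^{d-1}$ measure.
\item[(iv)] In case (ii), $T\in BV(\mathrm{int}\,K)$.
\item[(v)] For Kruskal's stress with $\Y=\R^m$, we have $T\in W^{s,k}(\mathrm{int}\,K)$ for all $0<s<1/k$, where $k=1$ if $m=1$ and $k=m+1$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Existence, determinism and continuity follow from Theorems \ref{thm:exist}, \ref{thm:maps} and \ref{thm:unique}.

Let $(\bar x_i,\bar y_i)$ be a dense sequence in the compact set $\Lambda_\pi\cap(K\times\Y)$, and let $W$ be a window containing this set. Fix $n$. Pair each $(x,T(x))$, $x\in K$, with the first $(\bar x_i,\bar y_i)$ which maximizes $d_\Y(T(x),\bar y_i)$ among the indices $i\le n$ with $d_\X(x,\bar x_i)<r$. Discard $x$ if there is no such index. The image of $\mu$ is an $r$-pairing of type (b), and the maximum increases to $\omega_r(x)$ as $n\to\infty$. Theorem \ref{thm:jumps} and monotone convergence give (i).

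For (ii), let $E=\spt\pi\cap(K\times\Y)$, which is compact. For each $(z,e)\in E\times\mathbb S^{m-1}$, there is a window $W'$ with $b(x)+\int_{W'}|A(z,z')e|^2\,\pi(dz')>0$. This inequality persists near $(z,e)$. By compactness we may enlarge $W$ so that $\kappa_{\pi,W}$ has a positive minimum on $E$. Now apply Theorem \ref{thm:smooth} to the same pairings.

For (iii), let $S_\delta=\{x\in K:\diam\lambda(x)>2\delta\}$. Every point of $K$ at distance less than $r$ from $S_\delta$ has $\omega_r>\delta$. By (i), these points have volume $O(r)$. A maximal $2r$-separated subset of $S_\delta$ therefore has $O(r^{1-d})$ elements as $r\to0$, and so $\mathcal H^{d-1}(S_\delta)<\infty$. By Theorem \ref{thm:unique}, all discontinuities in $K$ lie in $\bigcup_nS_{1/n}$.

For $v\in\R^d$, write $K_v=K\cap(K-v)$. Part (ii) with $r=2|v|$ gives $\int_{K_v}|T(x+v)-T(x)|\,dx\le C|v|$. Since $T$ is bounded on $K$, this is the difference quotient criterion for (iv).

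For (v), the image of $\rho_0\,dx|_{K_v}$ under $x\mapsto((x,T(x)),(x+v,T(x+v)))$ is a $|v|$-pairing of type (a). By Theorem \ref{thm:kruskal}, the subset of $K_v$ where $|T(x+v)-T(x)|\ge\delta$ has volume at most $C\min(1,|v|\delta^{-k})$. Integrating over the bounded range of $\delta$ gives
\[
\int_{K_v}|T(x+v)-T(x)|^k\,dx\le C|v|\log(1/|v|),\qquad 0<|v|\le1/2.
\]
The right side is integrable against $|v|^{-d-sk}\,dv$ near zero when $sk<1$.
\end{proof}

\begin{remark}
Condition (A5) of \cite{MP} is stated as a strict matrix inequality. At $x=x'$ it says that the even function $v\mapsto h(x,x,|v|)$ has a positive definite Hessian. This gives (H2) everywhere and $b>0$. By Remark \ref{rem:compare}, conclusions (i)--(iv) then hold for normed costs with no assumption on the cost beyond those of \cite[Theorem 4.8]{MP}. If (A5) is read as a non-strict inequality, which the quartic cost requires, then (i) and (iii) still hold, while (ii) and (iv) hold away from degenerate points.
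\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that optimal embeddings are deterministic as soon as the cost strictly prefers to place identical inputs at the same position. The second-order term responsible for this also limits how an optimal embedding can tear the data, and how random a nearly optimal embedding can be. Example \ref{ex:disk} shows that tears occur even for very simple data. In particular, bounded variation cannot be improved to continuity or to $W^{1,1}$ regularity.

The following questions are not settled here.
\begin{itemize}
\item Do minimizers of Kruskal's stress have bounded variation? For $m=1$ our estimate misses this by a logarithm. For $m\ge2$ we do not claim that the power of $\delta$ in Theorem \ref{thm:kruskal} is optimal.
\item The constants in Theorems \ref{thm:jumps} and \ref{thm:smooth} involve covering numbers of the window. What is their true dependence on the dimension of the data?
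\item Which regularity results extend to singular weights, such as Sammon's?
\end{itemize}

\end{document}
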